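# How Large Must the Attack Radius Be in Adversarial Training of Physics-Informed Neural Networks?

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial training is applied to Physics-Informed Neural Networks for high-dimensional Hamilton–Jacobi–Bellman (HJB) equations on the grounds that it minimizes an $L^\infty$ loss. An attack with a finite budget, however, moves each coordinate of a collocation point by at most some radius $\rho$. The loss it targets can be exponentially smaller than the $L^\infty$ loss. We determine how stable this finite-radius loss is. For power-law control costs, and trial functions whose error is known only to be at most $M$, every positive radius gives a stability constant independent of the dimension. No bound on the derivatives of the trial function is needed. For the cost $\sum_i|m_i|^\alpha$ on the torus, we find the best constant up to fixed factors in its exponent, jointly in the dimension, the radius, $M$ and the loss exponent $p$. In high dimension it is $\exp\Theta(M\rho^{-|\alpha-2|}/p)$. Without the attack it is infinite for $\alpha<2$ and grows with the dimension for $\alpha>2$. On the torus we also show that a dimension-independent number of attacked points certifies the error.

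## 1 Introduction

A Physics-Informed Neural Network (PINN) [2] is trained by making the residual of a differential equation small at randomly chosen points. This works only if a small residual forces a small error. Wang, Li, He and Wang [1] examined that implication for HJB equations with power-law control costs in dimension $n$. They concluded that an $L^p$ loss needs $p$ of order $n$, and proposed to minimize the $L^\infty$ loss by adversarial training. The method has since been run in up to $10^5$ dimensions [3].

Their Algorithm 1 applies $K$ sign-gradient steps of size $\eta$ to each sampled point and then *averages* the squared residuals. A point therefore stays in a cube of radius $\rho=K\eta$. Even a perfect search of that cube yields only the $L^2$ norm of a local maximum of the residual. On a torus of side $2\pi$, this norm can be smaller than the supremum by a factor $(\pi/\rho)^{n/2}$, which exceeds $10^{24}$ for $n=100$ and $\rho=1$. Stability in $L^\infty$ thus says little about the method, and the following question remains:

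> *How large must the attack radius be for a small adversarial loss to imply a small error, uniformly in the dimension?*

We show that any fixed radius is enough, provided that the error has a known bound and the sampler follows the uncontrolled diffusion. The reason lies in the control problem. The error is the residual accumulated along a controlled path, and the control can lead this path into regions that the sampler rarely visits. If large controls are expensive, it does so by moving many coordinates slowly. If they are cheap, it moves a few coordinates quickly. An attack over a cube compensates for both, and Girsanov's theorem covers the speeds in between.

Our contributions are the following.

- We prove dimension-free stability of the finite-radius loss for the whole family of Hamiltonians in [1], including unequal exponents (Theorem 4.2).
- We give matching upper and lower bounds for the best stability constant (Theorem 4.3). The requirement $p\gtrsim n$ becomes $p\gtrsim M\rho^{-|\alpha-2|}$.
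- We obtain a finite-sample error certificate with no moment or smoothness bound on the residual (Theorem 5.1). We also show that the guarantee fails if one residual is left unattacked, if cubes are replaced by Euclidean balls, or if the sampler is a time-independent Gaussian (Proposition 5.2).

## 2 Related Works

For linear Kolmogorov equations, De Ryck and Mishra [4] give a PINN error analysis with polynomial dependence on the dimension. Recent results for HJB equations need more than a bound on the values of the network. Cipriani and Schmocker [5] prove $L^2$ stability under a condition on the linearized Hamiltonian, in settings with compact control sets or constrained approximation classes. Kim et al. [6] use $L^p$ residuals with $p>n$. Nakano [7] passes from $L^2$ to $L^\infty$ through a Lipschitz bound on the residual, with rates that deteriorate with $n$. Liu [8] starts from pointwise residual bounds. Exponents proportional to $n$ also govern the regularity theory of these equations [9].

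The loss we study is the adversarial risk of Madry et al. [10], applied to a residual. Shi et al. [11] use projected gradient attacks to refine collocation points and prove a generalization bound. Adversaries that reweight the residual are analyzed in [12, 13]. We know of no earlier result that identifies how the stability constant depends on the attack radius.

Our proofs use the standard verification argument of stochastic control [14] and Girsanov's theorem. Viewing adversarial risk as the measure of an enlarged set is familiar from robust classification [15]. The coordinatewise argument in Lemma A.1 follows the tensorization of infimal convolutions in [16].

## 3 Preliminary

Let $\Omega$ be $\mathbb R^n$ or $\mathbb T^n=(\mathbb R/2\pi\mathbb Z)^n$, and let $Q=\Omega\times[0,1]$. Functions on $\mathbb T^n$ are regarded as periodic functions on $\mathbb R^n$.

**The HJB equation.** We normalize the horizon and noise as in the experiments of [1]. The state follows $dX_t=m_t\,dt+\sqrt2\,dW_t$. The control cost and the Hamiltonian are

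$$L(m)=\sum_{i=1}^n a_i|m_i|^{\alpha_i},\qquad H(\xi)=\max_m\{-m\cdot\xi-L(m)\}=\sum_{i=1}^nA_i|\xi_i|^{c_i},$$

where $a_i>0$, $\alpha_i>1$ and $c_i=\alpha_i/(\alpha_i-1)$. The maximizer is $m=-\nabla H(\xi)$. Let $u^*\in C^{2,1}(Q)$ solve

$$\partial_tu+\Delta u-H(\nabla u)=\varphi,\qquad u(\cdot,1)=g. \tag{1}$$

We assume throughout that

$$\Gamma:=\sup_QH(2\nabla u^*)<\infty.$$

Every numerical example in [1] has $\Gamma\le4$, whatever the dimension. The residuals of a trial function $u\in C^{2,1}(Q)$ are

$$f=\partial_tu+\Delta u-H(\nabla u)-\varphi,\qquad h=u(\cdot,1)-g.$$

**Samplers.** Given a probability measure $\mu_0$ on $\Omega$, let $\mu_t$ be the law of $X_0+\sqrt2W_t$ with $X_0\sim\mu_0$. Interior points are drawn from $\mu=\mu_t(dx)\,dt$ and terminal points from $\mu_1$. The sampler depends on neither $u$ nor $u^*$.

We call a probability measure *regular* if it is a product of positive one-dimensional densities with 1-Lipschitz logarithms. Examples are the uniform law on $\mathbb T^n$ and the standard Laplace and logistic laws on $\mathbb R^n$. Convolution preserves the inequality $\nu(x+y)\le e^{|y|}\nu(x)$, so $\mu_t$ is regular whenever $\mu_0$ is.

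**The adversarial loss.** For a function $F$ on $Q$ or on $\Omega$, put

$$\mathcal A_\rho F(z)=\sup\{|F(z')|:\|z'-z\|_\infty\le\rho\},$$

where $z'$ ranges over the domain of $F$. Define

$$\ell_{p,\rho}(u)=\|\mathcal A_\rho f\|_{L^p(\mu)}+\|\mathcal A_\rho h\|_{L^p(\mu_1)}. \tag{2}$$

For $\rho=0$ this is the ordinary $L^p$ loss, written as a norm. For $p=2$ and $\rho=K\eta$, it corresponds to Algorithm 1 of [1] with the inner search replaced by exact maximization over the cube.

## 4 Stability of the Adversarial Loss

**Definition 4.1.** For $M>0$, let $\mathcal U_M$ be the set of $u\in C^{2,1}(Q)$ with $|u-u^*|\le M$. The *stability constant* is

$$C_*=\sup_{u\in\mathcal U_M\setminus\{u^*\}}\frac{\|u-u^*\|_{L^1(\mu)}}{\ell_{p,\rho}(u)}.$$

On the torus, membership in $\mathcal U_M$ can be read from the last layer. Suppose a tanh network with periodic input features has output weights and bias of total absolute value $w_0$. By the maximum principle it lies in $\mathcal U_M$ with $M=w_0+\|g\|_\infty+\|\varphi\|_\infty$. Its depth, width and inner weights are unrestricted.

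The gradient of $u$ determines the control, so we estimate it as well. Let $X^*$ be the optimally controlled state, with drift $-\nabla H(\nabla u^*)$ and initial law $\mu_0$. Set

$$\mathcal D=H(\nabla u)-H(\nabla u^*)-\nabla H(\nabla u^*)\cdot(\nabla u-\nabla u^*)\ge0.$$

When $H(\xi)=|\xi|^2$, this equals $|\nabla u-\nabla u^*|^2$.

**Theorem 4.2.** *Let $2\le p<\infty$ and $0<\rho\le1$, and put*

$$B=2M+\Gamma,\qquad \lambda=\max_i\ a_i^{-1}(4/\rho)^{|\alpha_i-2|}. \tag{3}$$

*If $\mu_0$ is regular, every $u\in\mathcal U_M$ satisfies*

$$\sup_{0\le t\le1}\|(u-u^*)(\cdot,t)\|_{L^p(\mu_t)}\le2e^{2\lambda B/p}\,\ell_{p,\rho}(u), \tag{4}$$

$$\mathbb E\int_0^1\mathcal D(X_t^*,t)\,dt\le3e^{2\lambda B/p}\,\ell_{p,\rho}(u). \tag{5}$$

*For arbitrary $\mu_0$, both bounds hold once each entry of the maximum in (3) with $\alpha_i<2$ is replaced by $a_i^{-1}(4B/(a_i\rho))^{c_i-2}$.*

Appendix B contains the proof. The last assertion covers Gaussian initial laws. It also covers point masses, for which (4) bounds the error at the chosen starting point.

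The next theorem shows that the exponent given by (3) cannot be improved, and describes all finite dimensions too. By the *model problem* we mean $\Omega=\mathbb T^n$, uniform sampling, $L(m)=\sum_i|m_i|^\alpha$ and $\varphi=g=u^*=0$.

**Theorem 4.3.** *In the model problem, let $2\le p<\infty$, $0\le\rho\le1/128$ and $0<M\le n$. Define*

$$N=\begin{cases}M\,\max\{\rho,(M/n)^{1/\alpha}\}^{2-\alpha},&\alpha\ge2,\\[2pt] n\log\big(1+M\rho^{\alpha-2}/n\big),&1<\alpha<2,\end{cases}$$

*with $N=\infty$ when $\alpha<2$ and $\rho=0$. There is $\kappa>0$, depending only on $\alpha$, such that*

$$\kappa\,e^{\kappa N/p}\le C_*\le2\,e^{N/(\kappa p)}.$$

Appendix C contains the proof.

**Discussion.** The number $N$ acts as an effective dimension, since $C_*$ stays bounded exactly when $p\gtrsim N$. Its limiting values are as follows.

| Control cost | $N$ without attack | $N$ for fixed $\rho>0$, as $n\to\infty$ |
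|---|---|---|
| $1<\alpha<2$ | $\infty$, even for $n=1$ | $M\rho^{-(2-\alpha)}$ |
| $\alpha=2$ | $M$ | $M$ |
| $\alpha>2$ | $M^{2/\alpha}n^{1-2/\alpha}$ | $M\rho^{-(\alpha-2)}$ |

For every $\alpha\ne2$, the attack is what removes the dimension. For $\alpha=2$ the bound on the error already suffices, as the Cole–Hopf transform would suggest. That bound cannot be dropped. Taking $M=n$ with $\rho>0$ fixed gives $N\asymp n$, and we return to the requirement $p\gtrsim n$ of [1].

## 5 Certifying a Solution with Attacked Samples

Monte Carlo estimates of an $L^p$ loss with large $p$ have high variance [1, Appendix H]. Even (2) with $p=2$ may be hard to estimate, because $f$ need not be uniformly bounded on $\mathcal U_M$. A threshold test avoids this problem.

Draw $S$ interior points and $S$ terminal points, independently of each other and of $u$. We say that $u$ *passes at level $\varepsilon>0$* if $\mathcal A_\rho f\le\varepsilon$ at every interior point and $\mathcal A_\rho h\le\varepsilon$ at every terminal point.

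**Theorem 5.1.** *Let $\Omega=\mathbb T^n$ with uniform sampling, let $0<\rho\le1$, and let $\lambda,B$ be as in (3). There is an absolute constant $C$ with the following property. If $\delta\in(0,1)$ and $u\in\mathcal U_M$ satisfies*

$$\sup_t\|(u-u^*)(\cdot,t)\|_{L^2(\mu_t)}>4\varepsilon+\frac{CMe^{\lambda B}}{\rho}\sqrt{\frac{\log(1/\delta)}S},$$

*then $u$ passes at level $\varepsilon$ with probability at most $\delta$.*

The proof is in Appendix D. An exponential factor is unavoidable. For large $N$, the functions built in Appendix C have error at least $M/8$, yet pass at every level with probability at least $1-Se^{-\kappa N}$.

We next remove three features of the loss, one at a time.

**Proposition 5.2.** *Fix $M>0$ and $2\le p<\infty$. In each of the following variants of the model problem, there are $u_n\in\mathcal U_M$ for all large $n$ whose $L^1$ error under the sampler is at least $M/8$ and whose loss tends to zero.*

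1. *$\alpha\ne2$, and either one of the two residuals is left unattacked.*
2. *$\alpha>2$, and the attack ranges over $\ell^q$ balls of radius $o(n^{1/q-1/\alpha})$, where $1\le q<\alpha$.*
3. *$\alpha>1$ and $\rho<\infty$ are arbitrary and fixed, $\Omega=\mathbb R^n$, and points are drawn from $\mathcal N(0,I)$ at all times.*

The proof is in Appendix E. Part 2 includes Euclidean balls of any fixed radius, which gives a reason to prefer sign-gradient steps. Part 3 concerns the sampler used in [1]. Replacing it by $\mathcal N(0,(1+2t)I)$ brings it under Theorem 4.2.

## 6 Conclusions

A finite-radius attack does not approximate the $L^\infty$ loss in high dimension, but it still gives dimension-free stability for trial functions with bounded error. The cost of a small radius is a constant of order $\exp\Theta(M\rho^{-|\alpha-2|}/p)$.

Our lower bounds apply to every attack confined to the cube, whereas our upper bounds assume exact inner maximization. If an attack attains a fixed fraction of each maximum, Theorem 4.2 holds with its constants divided by that fraction. We have not proved that sign-gradient ascent does so, and we report no experiments.

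## Appendix A. Notation and Auxiliary Results

We write $Z_s=x+\sqrt2(W_s-W_t)$ for the uncontrolled state started at $(x,t)$, and $P_s=e^{s\Delta}$ for its semigroup. A process

$$X_s=x+\int_t^sm_{s'}\,ds'+\sqrt2(W_s-W_t),\qquad t\le s\le1,$$

on some filtered probability space is *$B$-admissible* if $m$ is progressively measurable and $\int_t^1L(m_s)\,ds\le B$ almost surely.

The first lemma says that enlargement by a cube dominates a penalized enlargement in $\ell^1$, with no loss in the dimension.

**Lemma A.1.** *Let $\nu$ be regular, $0<r\le1/4$, and $F\ge0$ lower semicontinuous on $\Omega$. Then*

$$\int\sup_{z\in\mathbb R^n}e^{-\|z\|_1/r}F(x+z)\,d\nu(x)\le\int\mathcal A_{2r}F\,d\nu.$$

*Proof. Step 1.* Let $n=1$ and $F=\mathbf 1_A$, with $A$ open and nonempty. Let $d$ be the distance to $A$. The integrands are $e^{-d/r}$ and $\mathbf 1_{\{d<2r\}}$, and they agree on $\overline A$.

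The complement of $\overline A$ is a countable union of intervals. Cut each bounded one at its midpoint. Each resulting piece has the form $\{x_0+y:0<y<l\}$ or $\{x_0-y:0<y<l\}$, with $l\le\infty$ and $d=y$ on it.

If $l\le2r$, the inequality holds pointwise on the piece. Otherwise, writing $\nu$ also for the density, the left integral over the piece is at most

$$\nu(x_0)\int_0^\infty e^{y-y/r}\,dy\le\tfrac43r\,\nu(x_0).$$

The right integral is at least $\nu(x_0)(1-e^{-2r})\ge\frac32r\,\nu(x_0)$.

*Step 2.* For general $F$ in one dimension, write $F=\int_0^\infty\mathbf 1_{\{F>y\}}\,dy$. The supremum of an integral is at most the integral of the suprema. Also $\mathcal A_{2r}F=\int_0^\infty\mathcal A_{2r}\mathbf 1_{\{F>y\}}\,dy$. So Step 1 gives the claim.

*Step 3.* Let $S_i$ and $T_i$ be the one-dimensional operators on the left and right sides, acting in the variable $x_i$. They preserve lower semicontinuity, and operators in different variables commute. Fubini's theorem gives $\int S_iG\,d\nu\le\int T_iG\,d\nu$. Hence

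$$\int S_1\cdots S_nF\,d\nu\le\int S_2\cdots S_nT_1F\,d\nu\le\dots\le\int T_1\cdots T_nF\,d\nu.\qquad\square$$

The second lemma splits a control according to its speed.

**Lemma A.2.** *Let $r,\lambda>0$ and $v_i\in(0,\infty]$ satisfy $y^2\le\lambda a_iy^{\alpha_i}$ whenever $r<y\le v_i$. Put*

$$D=B\max_i a_i^{-1}v_i^{1-\alpha_i},\qquad \mathcal K=\{z+z':\|z\|_\infty\le r,\ \|z'\|_1\le D\}.$$

*For every $B$-admissible $X$ there is a continuous process $Y$ with $X_s-Y_s\in\mathcal K$ for all $s$, such that*

$$\mathbb E\,\Phi(Y)\le e^{\lambda B/(2p)}\big(\mathbb E\,\Phi(Z)^p\big)^{1/p} \tag{6}$$

*for all $p\ge2$ and all nonnegative measurable path functionals $\Phi$.*

*Proof.* Write $m=m^{\rm slow}+b+m^{\rm fast}$, where

$$m_i^{\rm slow}=m_i\mathbf 1_{\{|m_i|\le r\}},\qquad b_i=m_i\mathbf 1_{\{r<|m_i|\le v_i\}}.$$

Let $Y_s=Z_s+\int_t^sb$. The integral of $m^{\rm slow}$ has $\ell^\infty$ norm at most $r$. Since $|m_i^{\rm fast}|\le v_i^{1-\alpha_i}|m_i|^{\alpha_i}$, the integral of $m^{\rm fast}$ has $\ell^1$ norm at most $D$. Thus $X_s-Y_s\in\mathcal K$.

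We also have $\int_t^1|b|^2\le\lambda B$. Girsanov's theorem gives an equivalent measure $\tilde{\mathbb P}$ under which $\tilde W=W+\int b/\sqrt2$ is a Brownian motion, so that $Y$ has the law of $Z$. The density is

$$\frac{d\mathbb P}{d\tilde{\mathbb P}}=\exp\Big(\frac1{\sqrt2}\int b\cdot d\tilde W-\frac14\int|b|^2\Big).$$

Let $p'=p/(p-1)$. The $p'$-th power of this density is an exponential martingale at time 1, multiplied by $\exp(\frac14p'(p'-1)\int|b|^2)$. Its $L^{p'}(\tilde{\mathbb P})$ norm is therefore at most $e^{\lambda B/(4(p-1))}\le e^{\lambda B/(2p)}$. Hölder's inequality gives (6). $\square$

The third lemma bounds a hitting probability by a volume. For $A\subset Q$, write $A^{(r)}=(A+[-r,r]^{n+1})\cap Q$.

**Lemma A.3.** *Let $\Omega=\mathbb T^n$ with uniform sampling, and let the uncontrolled state $Z$ start from the uniform law. For relatively open $A\subset Q$ and $0<r\le1/4$,*

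$$\mathbb P\big((Z_s,s)\in A\text{ for some }s\in[0,1]\big)\le Cr^{-2}\mu(A^{(r)}),$$

*where $C$ is an absolute constant.*

*Proof.* Give $\mathbb T^n\times\mathbb R$ the product of the uniform law and Lebesgue measure. Let $\hat A=A+[-r,r]^{n+1}$. Reflection in $t=0$ and $t=1$ maps the two parts of $\hat A$ outside $Q$ into $A^{(r)}$, so $|\hat A|\le3\mu(A^{(r)})$.

Fix a smooth even probability density $\psi$ supported in $[-1,1]$. There is $c>0$ with $|\hat\psi(y)|\le(1+cy^2)^{-1}$ for all $y$. Indeed, $\hat\psi''(0)<0$, $|\hat\psi|<1$ away from zero, and $\hat\psi$ decays rapidly.

Let $F$ be the convolution of $\mathbf 1_{\hat A}$ with $r^{-1}\psi(\cdot/r)$ in each of the $n+1$ variables. Then $F$ is smooth, equals 1 on $A$, and vanishes at time $-1$. The Fourier multiplier of this convolution satisfies

$$|\hat\psi(r\omega)|\prod_j|\hat\psi(rk_j)|\le\big(1+cr^2(\omega^2+|k|^2)\big)^{-1}.$$

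By Plancherel's theorem,

$$\|F\|_2\le|\hat A|^{1/2},\qquad \|\partial_tF\|_2+\|\Delta F\|_2\le Cr^{-2}|\hat A|^{1/2}.$$

Since $\|\nabla F\|_2^2\le\|F\|_2\|\Delta F\|_2$, it follows that $\|(\partial_t+\Delta)F^2\|_1\le Cr^{-2}|\hat A|$.

By stationarity we may start $Z$ at time $-1$. Let $\tau$ be the first time at which $F(Z_s,s)=1$, capped at 1. The probability in question is at most $\mathbb EF(Z_\tau,\tau)^2$. By Itô's formula and stationarity, this is at most $\|(\partial_t+\Delta)F^2\|_1$. $\square$

The last lemma is standard. It supplies the trial functions for our lower bounds.

**Lemma A.4.** *Let $\varphi=g=u^*=0$. Let $F\ge0$ on $Q$ and $G\ge0$ on $\Omega$ be smooth with bounded derivatives, and suppose $\sup G+\int_0^1\sup_xF(x,t)\,dt\le M$. Then some $u\in\mathcal U_M$ has residuals $f=F$ and $h=-G$. For every controlled process on $[t,1]$ with finite expected cost, it satisfies*

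$$\mathbb E|u(X_t,t)|\ge\mathbb E\Big[G(X_1)+\int_t^1\big(F(X_s,s)-L(m_s)\big)\,ds\Big]. \tag{7}$$

*Proof.* Modify $H$ outside the ball of radius $1+\|\nabla G\|_\infty+\|\nabla F\|_\infty$ so that it is $C^1$ and globally Lipschitz. With such a Hamiltonian and such data, the terminal value problem has a bounded classical solution [17, Chapter V]. Comparison with spatial translates shows that its gradient stays in this ball, so it solves the original problem. The maximum principle gives $-M\le u\le0$. Finally, $(\partial_t+\Delta+m\cdot\nabla)u\ge F-L(m)$, and Itô's formula gives (7). $\square$

## Appendix B. Proof of Theorem 4.2

The feedback defined by a trial function can be arbitrarily large. We first show that it may be switched off once it has spent the budget $B=2M+\Gamma$. For a process $X$ on $[t,1]$, put

$$J(X)=\int_t^1|f(X_s,s)|\,ds+|h(X_1)|.$$

**Lemma B.1.** *For $u\in\mathcal U_M$ and $(x,t)\in Q$,*

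$$|u-u^*|(x,t)\le2\sup_X\mathbb E\min\{M,J(X)\},$$

*where $X$ ranges over the $B$-admissible processes started at $(x,t)$.*

*Proof. Step 1: the budget.* Define $\gamma(m)=L(m)+m\cdot\nabla u^*+H(\nabla u^*)\ge0$. From $-2m\cdot\nabla u^*\le L(m)+H(2\nabla u^*)$ and $H\ge0$, we get

$$L(m)\le2\gamma(m)+\Gamma. \tag{8}$$

Let $m^u=-\nabla H(\nabla u)$ and $m^*=-\nabla H(\nabla u^*)$. Then $\gamma(m^*)=0$. Subtracting the equations for $u$ and $u^*$ gives

$$(\partial_t+\Delta+m^u\cdot\nabla)(u^*-u)=\gamma(m^u)-f, \tag{9}$$

$$(\partial_t+\Delta+m^*\cdot\nabla)(u-u^*)=\mathcal D+f. \tag{10}$$

*Step 2: stopping.* Fix $R>|x|$. The feedback $m^u(y,s)\mathbf 1_{\{|y|\le R\}}$ is bounded and Borel, so its state equation has a weak solution $X$ in $\mathbb R^n$. Let $\tau$ be the first time $s$ at which one of the following occurs:

$$\int_t^s|f|=M,\qquad\int_t^s\gamma(m^u)=M,\qquad s=1,\qquad|X_s|=R.$$

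Continue $X$ with zero control after $\tau$. By (8), $X$ is $B$-admissible. Jensen's inequality bounds the displacement caused by the control in coordinate $i$ by $(B/a_i)^{1/\alpha_i}$. Hence $\mathbb P(|X_\tau|=R)\to0$ as $R\to\infty$.

*Step 3: the estimate.* Itô's formula and (9) give

$$(u^*-u)(x,t)=\mathbb E\Big[(u^*-u)(X_\tau,\tau)+\int_t^\tau\big(f-\gamma(m^u)\big)\,ds\Big].$$

The bracket never exceeds $2M$. In the first stopping case, $J(X)\ge M$. In the second, $(u^*-u)(X_\tau,\tau)\le\int_t^\tau\gamma(m^u)$, so the bracket is at most $J(X)$. In the third it is again at most $J(X)$, because $u^*-u=-h$ at time 1.

So in each of these three cases the bracket is at most $2\min\{M,J(X)\}$. Letting $R\to\infty$ proves the bound for $u^*-u$.

For $u-u^*$, repeat the argument with $m^*$ and (10), using $\mathcal D\ge0$. The second stopping case does not occur. $\square$

*Proof of Theorem 4.2. Step 1: choice of speeds.* Put $r=\rho/4$. For continuous $F$ on $\Omega$, let $\tilde F(x)=\sup_{z\in\mathcal K}|F(x+z)|$. We choose the $v_i$ in Lemma A.2 so that

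$$\int\tilde F^p\,d\mu_s\le e^{\lambda B}\int(\mathcal A_\rho F)^p\,d\mu_s\qquad\text{for all }s. \tag{11}$$

If $\mu_0$ is regular, take $v_i=1/r$. The hypothesis of Lemma A.2 holds with $\lambda$ from (3), and

$$D=rB\max_ia_i^{-1}r^{\alpha_i-2}\le r\lambda B.$$

Therefore

$$\tilde F(x)^p\le e^{\lambda B}\sup_ze^{-\|z\|_1/r}\big(\mathcal A_rF(x+z)\big)^p,$$

and Lemma A.1 gives (11).

For arbitrary $\mu_0$, take $v_i=\infty$ when $\alpha_i\ge2$, and $v_i=(B/(a_ir))^{1/(\alpha_i-1)}$ when $\alpha_i<2$. Since $(2-\alpha_i)/(\alpha_i-1)=c_i-2$, the hypothesis holds with the modified $\lambda$. Now $D\le r$, so $\tilde F\le\mathcal A_\rho F$ pointwise and (11) holds again.

*Step 2: the value.* Write $f_s=f(\cdot,s)$. By Lemma A.2, every $B$-admissible process started at $(x,t)$ satisfies $\mathbb EJ(X)\le V(x,t)$, where

$$V(\cdot,t)=e^{\lambda B/(2p)}\Big[\int_t^1\big(P_{s-t}\tilde f_s^{\,p}\big)^{1/p}ds+\big(P_{1-t}\tilde h^p\big)^{1/p}\Big].$$

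Minkowski's inequality, the identity $\mu_tP_{s-t}=\mu_s$, the bound (11) and Hölder's inequality in $s$ give

$$\|V(\cdot,t)\|_{L^p(\mu_t)}\le e^{3\lambda B/(2p)}\ell_{p,\rho}(u).$$

Lemma B.1 gives $|u-u^*|\le2V$, and (4) follows. Only perturbations of the spatial variable have been used.

*Step 3: the gradient.* We may assume that the loss is finite. By (8), $X^*$ is $B$-admissible conditionally on its starting point. Apply Itô's formula to (10) up to the exit time from a ball, and let the radius tend to infinity. Since $u-u^*$ is bounded and $\mathcal D\ge0$, we obtain

$$\mathbb E\int_0^1\mathcal D(X_t^*,t)\,dt\le\mathbb E|u-u^*|(X_0^*,0)+\mathbb EJ(X^*)\le3\int V(\cdot,0)\,d\mu_0.$$

This proves (5). $\square$

## Appendix C. Proof of Theorem 4.3

Here $\Gamma=0$ and $B=2M$. Implicit constants depend only on $\alpha$. When $\alpha<2$ and $\rho>0$, write $y=M\rho^{\alpha-2}/n$, so that $N=n\log(1+y)$.

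*Step 1: upper bound for $\alpha\ge2$.* In this case

$$N=\min\{M\rho^{2-\alpha},\ M^{2/\alpha}n^{1-2/\alpha}\},$$

where only the second entry is used if $\rho=0$. Theorem 4.2 gives the bound with the first entry.

For the second, Hölder's inequality shows that every $B$-admissible control satisfies $\int|m|^2\le n^{1-2/\alpha}B^{2/\alpha}$. The Girsanov argument of Lemma A.2 then applies with $b=m$ and $Y=X$, with this quantity in place of $\lambda B$. Step 2 of the proof of Theorem 4.2, with $\mathcal K=\{0\}$, gives the bound.

*Step 2: upper bound for $\alpha<2$.* Assume $\rho>0$. If $y\le1$, then $N\asymp M\rho^{\alpha-2}$ and Theorem 4.2 applies.

If $y>1$, use that theorem with spatial attacks of radius $\rho'=(M/n)^{1/(2-\alpha)}\in(\rho,1]$. Its constant is $2e^{O(n)/p}$. A cube of radius $\rho'$ is covered by $\lceil\rho'/\rho\rceil^n$ cubes of radius $\rho$. By translation invariance, returning to radius $\rho$ costs a factor at most $(2\rho'/\rho)^{n/p}$. Since $\rho'/\rho=y^{1/(2-\alpha)}$, the total is $2e^{O(N)/p}$.

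*Step 3: reduction of the lower bound.* The function $u\equiv-M$ shows that $C_*\ge1$. We may therefore assume that $N$ exceeds a large constant depending on $\alpha$.

We will construct a smooth $G:\mathbb T^n\to[0,M]$ and a control that vanishes before time $1/2$. With $X_0$ uniform, they will satisfy

$$\mathbb E\int_0^1L(m)\le\frac M4,\qquad\mathbb EG(X_1)\ge\frac M2,\qquad\mu_1(\mathcal A_\rho G>0)\le e^{-\kappa N}. \tag{12}$$

When $N=\infty$, the last measure will be arbitrarily small.

Let $u$ be given by Lemma A.4 with $F=0$. The state $X_t$ is uniform for $t\le1/2$, so (7) gives $\|u\|_{L^1(\mu)}\ge M/8$. On the other hand $\ell_{p,\rho}(u)\le Me^{-\kappa N/p}$. So (12) implies the lower bound.

*Step 4: slow controls for $\alpha\ge2$.* Put

$$\theta=\max\{128\rho,(M/n)^{1/\alpha}\}\le1,\qquad k=\lfloor2^{-\alpha-1}M\theta^{-\alpha}\rfloor\le n.$$

Since $M\theta^{-\alpha}\ge M\theta^{2-\alpha}\gtrsim N$ and $N$ is large, we have $k\theta^2\gtrsim N$.

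Let $U_i$ be the coordinates of $X_{1/2}$. On $[1/2,1]$, use $m_i=-2\theta\sin U_i$ for $i\le k$ and $m_i=0$ otherwise. The cost is at most $k(2\theta)^\alpha/2\le M/4$.

For $0\le a\le1$, Taylor's formula gives $\mathbb E\cos(U_i-a\sin U_i)\ge a/2-a^2/4\ge a/4$. Thus for $t\in[3/4,1]$ and $i\le k$,

$$\mathbb E\cos X_{t,i}=e^{-(t-1/2)}\,\mathbb E\cos\big(U_i-(2t-1)\theta\sin U_i\big)\ge\theta/16.$$

Let $\Psi(x)=k^{-1}\sum_{i\le k}\cos x_i$. Take $G$ to be a smooth function of $\Psi$ with values in $[0,M]$, equal to $0$ where $\Psi\le\theta/64$ and to $M$ where $\Psi\ge\theta/32$. The coordinates of $X_t$ are independent, so Hoeffding's inequality gives

$$\mathbb EG(X_t)\ge M\big(1-e^{-k\theta^2/2^{11}}\big)\ge M/2,\qquad t\in[3/4,1]. \tag{13}$$

An attack changes $\Psi$ by at most $\rho\le\theta/128$. Applying Hoeffding's inequality under the uniform law, we get

$$\mu_1(\mathcal A_\rho G>0)\le\mu_1(\Psi\ge\theta/128)\le e^{-k\theta^2/2^{15}}.$$

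This proves (12).

*Step 5: fast controls for $\alpha<2$.* Let $s\le1/2$ with $2\pi/s$ an integer, and let $t_1\in[3/4,1]$. For $i\le k$, let $z_i$ be the point of $s\mathbb Z$ nearest to $X_{t_1-s^2,i}$. On $[t_1-s^2,t_1)$, use the Brownian bridge drift

$$m_i(t)=\frac{z_i-X_{t,i}}{t_1-t}.$$

Use zero control at other times and in other coordinates.

We have $|m_i(t_1-s^2)|\le1/(2s)$ and $dm_i=-\sqrt2\,dW_i/(t_1-t)$. Hence $\mathbb E\,m_i(t)^2\le2/(t_1-t)$. It follows that $X_{t_1,i}=z_i$ almost surely, and that

$$\mathbb E\int L(m)\le k\int_0^{s^2}(2/t)^{\alpha/2}\,dt\le\frac{4ks^{2-\alpha}}{2-\alpha}.$$

The cost is thus at most $M/4$ if $ks^{2-\alpha}\le\epsilon_0M$, where $\epsilon_0=(2-\alpha)/16$.

For small $\delta>0$, choose a smooth $G$ with values in $[0,M]$ as follows. It equals $M$ when the first $k$ coordinates all lie within $\delta$ of $s\mathbb Z$, and it vanishes unless they all lie within $2\delta$. With $t_1=1$ we get $G(X_1)=M$, and

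$$\mu_1(\mathcal A_\rho G>0)\le\big((2\rho+4\delta)/s\big)^k. \tag{14}$$

If $\rho=0$, take $k=1$ and $s$ small, and let $\delta\to0$.

If $\rho>0$, put

$$s_0=\max\{8\rho,(\epsilon_0M/n)^{1/(2-\alpha)}\}\le1/16,\qquad k=\lfloor\epsilon_0Ms_0^{\alpha-2}\rfloor\le n.$$

Choose $s\in[s_0/2,s_0]$ with $2\pi/s$ an integer. The cost condition holds, and $s/(2\rho)\ge2$. There are two cases.

- If $s_0=8\rho$, then $k=\lfloor\epsilon_08^{\alpha-2}ny\rfloor\gtrsim N$, because $ny\ge N$ is large.
- Otherwise $k=n$ and $s/(2\rho)\ge\max\{2,\frac14(\epsilon_0y)^{1/(2-\alpha)}\}$. Hence $\log(s/(2\rho))\gtrsim\log(1+y)$.

In both cases $k\log(s/(2\rho))\gtrsim N$, so (14) gives (12) for small $\delta$. $\square$

## Appendix D. Proof of Theorem 5.1

Let $A=\{|f|>\varepsilon\}\subset Q$ and $A'=\{|h|>\varepsilon\}\subset\mathbb T^n$. Put

$$\beta=\mu(\mathcal A_\rho f>\varepsilon)=\mu(A^{(\rho)}),\qquad\beta'=\mu_1(\mathcal A_\rho h>\varepsilon).$$

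*Step 1: reduction to a hitting probability.* Use Lemma A.2 with $r=\rho/4$, $v_i=1/r$ and $p=2$, so that $D\le r\lambda B$. Let $\tilde A=A+(\mathcal K\times\{0\})$ and $\tilde A'=A'+\mathcal K$.

If the graph of $X$ avoids $A$ and $X_1\notin A'$, then $J(X)\le2\varepsilon$. Otherwise the graph of $Y$ meets $\tilde A$, or $Y_1\in\tilde A'$. Lemma B.1 and (6) therefore give

$$|u-u^*|(x,t)\le4\varepsilon+2Me^{\lambda B/4}\,\mathbb P\big(\text{the graph of }Z\text{ meets }\tilde A,\text{ or }Z_1\in\tilde A'\big)^{1/2}.$$

*Step 2: volume bounds.* Each time slice of $\tilde A^{(r)}$ lies within $\ell^1$ distance $D$ of the corresponding slice of $A^{(2r)}$, which is open. Applying Lemma A.1 on each slice gives

$$\mu(\tilde A^{(r)})\le e^{D/r}\mu(A^{(4r)})\le e^{\lambda B}\beta.$$

In the same way, $\mu_1(\tilde A')\le e^{\lambda B}\beta'$. Take the $L^2$ norm in $x$ in Step 1 and apply Lemma A.3. This yields

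$$\sup_t\|(u-u^*)(\cdot,t)\|_{L^2(\mu_t)}\le4\varepsilon+CM\rho^{-1}e^{\lambda B}\sqrt{\beta+\beta'}.$$

*Step 3: sampling.* The hypothesis of the theorem now forces $\beta+\beta'>\log(1/\delta)/S$. The probability of passing is $(1-\beta)^S(1-\beta')^S\le e^{-S(\beta+\beta')}\le\delta$. $\square$

## Appendix E. Proof of Proposition 5.2

*Part 1.* With $\rho=0$ and $\alpha\ne2$, Appendix C gives functions with error at least $M/8$, $f=0$ and $\|h\|_{L^p}\to0$. This settles the case of an unattacked terminal residual.

For an unattacked interior residual, use Lemma A.4 with zero terminal residual and $F(x,t)=\zeta(t)G(x)$. Here $G$ is the function from Appendix C, and $\zeta$ is a smooth probability density supported in $[t_1,1]$ with $\zeta\le2/(1-t_1)$. By (7), the error is at least $M/8$ provided that the control costs at most $M/4$ and $\mathbb EG(X_t)\ge M/2$ on $[t_1,1]$.

For $\alpha>2$, take $t_1=3/4$ and use (13). Then $\|F\|_{L^p}\le8\|G\|_{L^p}\to0$.

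For $\alpha<2$, use Step 5 of Appendix C with $k=n>2p$, with $s$ small enough for the cost condition, and with $t_1=1-\delta^2/(4n)$. Chebyshev's inequality gives $\mathbb P(|X_t-X_{t_1}|>\delta)\le1/2$ for $t\in[t_1,1]$, so $\mathbb EG(X_t)\ge M/2$. Moreover,

$$\|F\|_{L^p}\le8nM\delta^{-2}(4\delta/s)^{n/p}\to0\qquad\text{as }\delta\to0.$$

*Part 2.* Use Step 4 of Appendix C with $\theta=(M/n)^{1/\alpha}$, so that $k\asymp n$. A perturbation $z$ changes $\Psi$ by at most $k^{-1/q}\|z\|_q=o(\theta)$. For large $n$ this is below $\theta/128$. The loss is then at most $Me^{-k\theta^2/(2^{15}p)}$, which tends to zero because $\alpha>2$.

*Part 3.* Choose $R$ with $R-1-\rho>R/\sqrt2$. For a standard normal variable $\xi$,

$$\beta_0:=\mathbb P(|\xi|\ge R-1-\rho)<\beta_1:=\mathbb P(\sqrt2|\xi|\ge R).$$

Take a smooth $\chi$ with $\mathbf 1_{\{|y|\ge R\}}\le\chi(y)\le\mathbf 1_{\{|y|\ge R-1\}}$, and put $\Psi(x)=n^{-1}\sum_i\chi(x_i)$. Let $G$ be a smooth function of $\Psi$ with values in $[0,M]$, equal to $0$ where $\Psi\le(2\beta_0+\beta_1)/3$ and to $M$ where $\Psi\ge(\beta_0+2\beta_1)/3$.

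After any attack, $\Psi$ is at most the fraction of the original coordinates with $|x_i|\ge R-1-\rho$. By Hoeffding's inequality, $\|\mathcal A_\rho G\|_{L^p(\mathcal N(0,I))}\to0$.

Now start the uncontrolled state from $\mathcal N(0,I)$ at a time $t\le1/2$. The coordinates of $X_1$ are independent centered normal variables of variance at least 2. Hence $\mathbb EG(X_1)\to M$, uniformly in such $t$. Lemma A.4 with $F=0$ gives the required functions. $\square$
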